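# The Inefficiency of Maximum Likelihood over the Warps of a Known Density Template

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density with a prescribed number of modes can be estimated by warping a template and maximizing the likelihood. We determine how much this estimator can lose, in squared Hellinger risk, when the template is known to be correct. The model consists of the normalized warps of a continuous template on $[0,1]$ that stay below a given bound $B\ge2$. The likelihood is maximized over the whole model, without a penalty.

Among templates with at most $M$ modes, the largest ratio of the estimator's worst-case risk to the minimax risk, at sample size $n$, has order $\min(M,n)^{2/5}$. Among templates that vanish at both endpoints it has order $1+\min(M,n)^{1/2}n^{-1/6}$. Both statements follow from a bound that is sharp at each value of the minimax risk between $1/n$ and $1$. The extremal templates are explicit and depend on $M$ and $n$. To make the comparison, we compute the minimax risk for every continuous template up to universal constants, and show that a single histogram attains it up to an additive term of order $1/n$.

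## 1 Introduction

Maximum likelihood is the usual way to estimate a density under a shape constraint. Dasgupta, Pati, Jermyn and Srivastava (2018) bring it to multimodal densities by means of a group action. They compose a template with a diffeomorphism and renormalize, which preserves the number of modes and the ratios of the heights of the critical points. The orbits of this action are their shape classes. They give the optimality of maximum likelihood as one reason for the approach, and they report that their implementation deteriorates when there are many modes, which they attribute to local optima. We ask what happens when the correct orbit is known and the optimization is global.

For monotone densities, maximum likelihood loses only a constant factor. Birgé (1987) found the minimax $\mathbb L^1$ risk over bounded decreasing densities on an interval, and Birgé (1989) showed that the Grenander estimator attains it. Piecewise monotone densities are treated by Baraud and Birgé (2016) in Hellinger distance, with logarithmic factors, and by Baraud, Halconruy and Maillard (2022) in $\mathbb L^1$. Bassett and Sharpnack (2019) obtain the squared Hellinger rate $n^{-2/3}$ for densities whose logarithm has bounded variation. These results do not determine the risk on an individual orbit. Using an orbit as a benchmark is analogous to competing with an oracle that knows a discrete law up to a permutation (Orlitsky and Suresh, 2015; Valiant and Valiant, 2016).

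Closest to our main result are the known failures of likelihood and least squares. Birgé and Massart (1993) showed that they can be suboptimal when the entropy integral diverges. Chatterjee (2014) constructed a convex set on which least squares is polynomially suboptimal. Prasadan and Neykov (2025) relate such failures to changes of the local Gaussian width across the model. Our example uses this mechanism: one part of the orbit fits noise much better than another.

We go beyond this work in three respects. First, we exhibit the failure inside a univariate modality constraint, with piecewise linear templates. Second, we find its exact order in the number of modes, the sample size and the minimax risk. Third, we determine the minimax risk of every orbit of a continuous template, without logarithmic losses and with constants that do not depend on the template.

### 1.1 Summary of results

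Let $R_n$ be the minimax squared Hellinger risk over the members of an orbit that are bounded by $B\ge2$. Let $R_n^{\rm ML}$ be the worst-case risk of maximum likelihood over the same set. For a continuous template with at most $M$ modes, put

$$
m=\min(M,n),\qquad \Phi_m(t)=1+\min\big\{t^2,\sqrt{m/t}\big\}.
$$

We prove that

$$
R_n^{\rm ML}\le C\,\Phi_m(nR_n)\,R_n ,
$$

and that this is attained, up to constants, for every order of $nR_n$ between $1$ and $n$.

For example, some template with at most $n$ modes and zero boundary values has $R_n\asymp n^{-2/3}$ and $R_n^{\rm ML}\asymp n^{-1/3}$. On this orbit, a histogram that ignores the shape has worst-case risk of order $n^{-2/3}$.

### 1.2 Overview

Section 2 describes orbits and their oscillations, and Section 3 defines the two estimators. Section 4 states the risk bounds. Section 5 constructs the extremal template. Section 6 allows the height ratios to be unknown, and Section 7 discusses the scope of the results. The three theorems are proved in the appendices.

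## 2 The Geometry of an Orbit

Throughout, $c,C,C_0,\dots$ are positive universal constants, and $\asymp$ means equality up to such constants.

A *template* is a nonconstant continuous function $g:[0,1]\to[0,\infty)$. It has *at most $M$ modes* if $[0,1]$ splits into at most $2M$ intervals on which $g$ is monotone. The value $M=\infty$ imposes no restriction. Let $\Gamma$ be the group of increasing diffeomorphisms of $[0,1]$. For $2\le B<\infty$ define

$$
(g,\gamma)=\frac{g\circ\gamma}{\int_0^1g\circ\gamma},\qquad
\mathcal O=\mathcal O(g,B)=\{(g,\gamma):\gamma\in\Gamma,\ \max\,(g,\gamma)\le B\}.
$$

The bound $B$ keeps the likelihood finite. It is inactive if $\max g\le B\min g$. Our proofs also apply if $\Gamma$ is the group of all increasing homeomorphisms.

For a sample $X_1,\dots,X_n$ from $p$, and with $h(p,q)=\|\sqrt p-\sqrt q\|_2$, the minimax risk is

$$
R_n=\inf_{\hat p}\sup_{p\in\mathcal O}E_p\,h^2(\hat p,p).
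$$

**Lemma 1.** *Let $\tau:[0,1]\to[0,1]$ be nondecreasing, with $\int g\circ\tau>\max g/B$. Then $(g,\tau)$ is a limit of members of $\mathcal O$, both in $h$ and at every continuity point of $\tau$ in $(0,1)$. The worst-case risk over $\mathcal O$ of any estimator is at least its risk at $(g,\tau)$.*

*Proof.* View $\tau$ as a distribution function on $[0,1]$, and approximate it weakly by laws with positive continuous densities. This gives $\gamma_j\in\Gamma$ converging to $\tau$ at its interior continuity points. Bounded convergence proves the first claim. The second holds because $p\mapsto E_ph^2(\hat p,p)$ is continuous in $h$. ∎

We call such a density $(g,\tau)$ a *limit point* of $\mathcal O$.

For continuous $f$, write $\operatorname{osc}_If=\sup_If-\inf_If$, and let $\operatorname{TV}(f)$ be its total variation. Let $N(f,\epsilon)$ be the largest number of nonoverlapping closed intervals on each of which $f$ oscillates by at least $\epsilon$. This number is invariant under warping.

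**Lemma 2.** *Let $N=N(f,\epsilon)$.*

1. *The interval $[0,1]$ splits into at most $N+1$ intervals on which $f$ oscillates by at most $\epsilon$.*
2. *If $u\ge\epsilon$, then $N(f,u)\le 2N\epsilon/u$.*
3. *If $f$ has at most $M$ modes, then $\operatorname{TV}(f)\le(N+2M)\epsilon$. Hence $N(f,u)\le(N+2M)\epsilon/u$ for every $u>0$.*

*Proof.* For (1), move from left to right and start a new interval whenever the oscillation reaches $\epsilon$. An interval with oscillation $u$ contains $\lfloor u/\epsilon\rfloor$ nonoverlapping intervals with oscillation at least $\epsilon$. This gives (2), and applying it to each monotone piece gives (3). ∎

We count oscillations after the transformation $\psi(y)=\log(1+\sqrt y)$. Set

$$
G=\frac{Bg}{\max g},\qquad N_g(\epsilon)=N(\psi(G),\epsilon),\qquad
\epsilon_n=\sup\{\epsilon\in(0,1]:N_g(\epsilon)\ge n\epsilon^2\}.
$$

Every $p\in\mathcal O$ equals $z\,G\circ\gamma$ for some $z\le1$. Since $y\psi'(y)$ is increasing,

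$$
N(\psi(p),\epsilon)\le N_g(\epsilon)\qquad(p\in\mathcal O).\tag{1}
$$

A continuous density takes the value $1$ somewhere. Lemma 2(1) therefore gives $|\psi(p)-\log2|\le D$, where $D=(N_g(\epsilon)+1)\epsilon$. If $D\le1$, this implies $|\sqrt p-1|\le2(e^D-1)\le4D$. Since always $h\le\sqrt2$, we obtain

$$
\sup_{p,q\in\mathcal O}h(p,q)\le8\,(N_g(\epsilon)+1)\,\epsilon\qquad(\epsilon>0).\tag{2}
$$

## 3 Estimation of the Density

### 3.1 Maximum likelihood

Write $L(p)=\sum_i\log p(X_i)$. Its supremum over $\mathcal O$ need not be attained. We therefore call any measurable $\hat p_{\rm ML}\in\mathcal O$ with

$$
L(\hat p_{\rm ML})\ge\sup_{p\in\mathcal O}L(p)-1
$$

a maximum likelihood estimator, and put $R_n^{\rm ML}=\sup_{p\in\mathcal O}E_ph^2(\hat p_{\rm ML},p)$. All our bounds hold for every such choice.

### 3.2 A histogram that ignores the shape

A *dyadic partition* $\pi$ is obtained from $[0,1]$ by finitely many bisections. Let $|\pi|$ be its number of cells and $\hat p_\pi$ the histogram on it. Let $\hat p_{\rm H}$ be the histogram maximizing

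$$
L(\hat p_\pi)-13|\pi|.
$$

If a cell contains at most one observation, then $d$ further bisections raise $L$ by at most $d\log2$. Such cells are never split. The maximum is thus attained almost surely, and it is found by one pass up a finite tree. Estimators of this kind are well known (Willett and Nowak, 2007; Baraud and Birgé, 2009).

## 4 Risk Bounds

The results use only the following assumptions.

- **Assumption 1:** $g$ is a template and $2\le B<\infty$.
- **Assumption 2:** $g$ has at most $M$ modes, where $1\le M\le\infty$.

**Theorem 1.** *Under Assumption 1, for every $n\ge1$,*

$$
R_n\asymp\epsilon_n^2,\qquad \sup_{p\in\mathcal O}E_ph^2(\hat p_{\rm H},p)\le C\,(R_n+1/n).
$$

**Theorem 2.** *Under Assumptions 1 and 2, for every $n\ge1$,*

$$
R_n^{\rm ML}\le C\,\Phi_m(nR_n)\,R_n .
$$

**Theorem 3.** *Let $n\ge1$, $1\le M\le\infty$ and $t\in[1,n]$. There are a piecewise linear template with at most $M$ modes and a bound $B\ge2$ such that*

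$$
R_n\asymp t/n,\qquad R_n^{\rm ML}\ge c\,\Phi_m(t)\,R_n .
$$

*If $t\ge n^{1/3}$, the template can be taken to vanish at $0$ and $1$ and to be positive in between.*

The proofs are in Appendices A, B and C. Theorems 1 and 2 rest on Lemma 3, which turns an oscillation count into a dyadic partition of comparable size, however tall the peaks of the density are.

**Corollary 1.** *Take the supremum over all $B\ge2$ and all templates with at most $M$ modes. Then*

$$
\sup\frac{R_n^{\rm ML}}{R_n}\asymp\min(M,n)^{2/5}.
$$

*If the templates are also required to satisfy $g(0)=g(1)=0$, then*

$$
\sup\frac{R_n^{\rm ML}}{R_n}\asymp1+\frac{\min(M,n)^{1/2}}{n^{1/6}}.
$$

*Proof.* The function $\Phi_m$ is largest at $t=m^{1/5}$, where it equals $1+m^{2/5}$. Theorems 2 and 3 give the first claim.

If $g$ vanishes at the endpoints, then $\psi(G)$ has oscillation $\psi(B)>0.8$. Hence $N_g(\epsilon)\ge c/\epsilon$ for $\epsilon\le0.8$, and $nR_n\ge cn^{1/3}$ by Theorem 1. Theorem 2 now gives the upper bound. Theorem 3 with $t=n^{1/3}$ gives the lower bound. ∎

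Thus, for the zero-boundary shapes of Dasgupta et al., maximum likelihood is rate-optimal on all orbits with at most $M$ modes exactly when $M=O(n^{1/3})$.

**Remark 1.** For finite $M$, the quantity $V=\operatorname{TV}(\psi(G))$ is an explicit function of $B$ and the heights of the critical points. Lemma 2(3) gives $V/\epsilon-2M\le N_g(\epsilon)\le V/\epsilon$. When $n\ge\max\{V,32M^3/V^2\}$, it follows that $R_n^{\rm ML}\asymp R_n\asymp(V/n)^{2/3}$.

## 5 The Extremal Template

Let $0<a<b\le\sigma\le1$, and let $k$ be a positive integer. Let $g$ interpolate linearly, at equally spaced points, the values

$$
1-\sigma,\quad\underbrace{1+a,\ 1-a,\ \dots,\ 1+a,\ 1-a}_{2k\text{ pairs}},\quad1+b,\quad1-\sigma,\tag{3}
$$

and take $B=2$. Up to scale, this is a template of the form used by Dasgupta et al. It has $2k$ shallow teeth followed by one higher mode. The density at which maximum likelihood fails is the limit point

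$$
p_0(x)=1+b(2x-1).
$$

The idea is as follows. The teeth add only about $a^2$ to the minimax risk, since an estimator can ignore them. A warp that spreads them over the whole interval can, however, align them with the sampling noise and gain about $a\sqrt{nk}$ in log likelihood. Doing so flattens the estimate, at a cost of about $nb^2$. A warp that follows the slope of $p_0$ must confine the teeth to a short interval, where they gain much less. The flat estimate therefore wins until $b^2$ reaches order $a\sqrt{k/n}$.

## 6 Extension to Unknown Height Ratios

Dasgupta et al. also maximize over the height ratios. If the estimator is judged only by its worst case over the resulting larger class, the inefficiency disappears. Let $\mathcal P_M(B)$ be the set of continuous densities that have at most $M$ modes, vanish at the endpoints, and are bounded by $B$.

**Corollary 2.** *Let $1\le M<\infty$ and $B\ge2$. The minimax risk over $\mathcal P_M(B)$, and the worst-case risk of maximum likelihood over $\mathcal P_M(B)$, both have order $\min\{1,(M\log B/n)^{2/3}\}$.*

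*Proof.* Every member satisfies $N(\psi(p),u)\le2M\psi(B)/u$, and $\psi(B)\asymp\log B$. By Lemma 5 in Appendix B, the bracketing entropy at radius $u\le2$ is at most $CM\log B/u$. Condition (6) there holds whenever $\delta^3\ge CM\log B/n$, which gives the upper bound.

For the lower bound, take $G$ with zero boundary values, $M$ peaks of height $B$, and antimodes of height $\psi^{-1}(\psi(B)/2)$. Then $N_g(\epsilon)\ge M\psi(B)/(2\epsilon)$ for $\epsilon\le0.4$, and Theorem 1 applies. ∎

## 7 Discussion

Knowing the template exactly lowers the worst-case Hellinger risk on its orbit by at most a constant factor, apart from a term of order $1/n$. Exploiting that knowledge through the likelihood can raise the risk by a factor of order $\min(M,n)^{2/5}$. A better optimizer does not remove this loss. If an estimate of the prescribed shape is required, one can take a member of $\mathcal O$ whose distance to $\hat p_{\rm H}$ is within $n^{-1/2}$ of the smallest possible. By the triangle inequality, it obeys the bound of Theorem 1.

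Our results concern the unpenalized likelihood over all warps. Dasgupta et al. truncate a basis expansion of the warp and select its length by AIC. We do not analyze that regularization, and we neither assume smoothness nor use their convergence theorem. The loss is also a finite-sample phenomenon: by Remark 1, it disappears for a fixed template with finitely many modes once $n$ is large. Finally, Theorem 2 is sharp over templates with a given $M$ and $R_n$. It does not give the order of $R_n^{\rm ML}$ for each individual template, and that question remains open.

## Appendix A: Proof of Theorem 1

The first lemma uses the adaptive bisection of Birman and Solomjak (1967). The point is to bound the number of cells by the oscillations of $\psi(p)$ rather than those of $\sqrt p$.

**Lemma 3.** *Let $p$ be a continuous density, let $0<\epsilon\le1$, and let $K\ge N(\psi(p),\epsilon)+1$. There is a dyadic partition $\pi$ with*

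$$
|\pi|\le CK,\qquad\sum_{I\in\pi}|I|\,(\operatorname{osc}_I\sqrt p)^2\le C\epsilon^2 .
$$

*Proof.* Put $f=1+\sqrt p$, so that $\log f=\psi(p)$ and $\int f^2\le4$. Call a dyadic interval *bad* if $|I|(\operatorname{osc}_If)^2>\epsilon^2/K$. Bisect bad intervals until none remains. It suffices to show that there are at most $CK$ bad intervals.

Split $[0,1]$ for $\log f$ as in Lemma 2(1), and let $d(I)$ be the number of split points in the interior of $I$. Then $\operatorname{osc}_I\log f\le(d(I)+1)\epsilon$. Put $s(I)=|I|\sup_If^2$. Since $\operatorname{osc}_If\le\sup_If\cdot\operatorname{osc}_I\log f$, a bad interval satisfies

$$
Ks(I)\,(d(I)+1)^2>1 .
$$

*Bad intervals with $Ks(I)\le1$.* Fix $j\ge0$, and consider those with $2^{-j-1}<Ks(I)\le2^{-j}$. Passing to a child at least halves $s$, so these intervals do not overlap. Each has $d(I)+1>2^{j/2}$, and hence $d(I)\ge2^{j/2-1}$. There are at most $K2^{1-j/2}$ of them. Summing over $j$ gives at most $7K$.

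*Intervals with $Ks(I)>1$.* Let $\log\tilde f$ interpolate $\log f$ linearly between the split points and the endpoints. Then $|\log\tilde f-\log f|\le1$ and $\operatorname{TV}(\log\tilde f)\le K$. Define

$$
r=\frac1{e^2K\tilde f^2},\qquad\varrho(x)=\min_{y\in[0,1]}\{|x-y|+r(y)\}.
$$

We have $r\le1/(Kf^2)$, $\int1/r\le4e^4K$ and $\operatorname{TV}(\log r)\le2K$.

If $Ks(I)>1$, some $y\in I$ has $r(y)<|I|$, so $\varrho<2|I|$ on $I$. The number of such intervals is therefore at most

$$
\int_0^1\sum_{I\ni x,\ |I|>\varrho(x)/2}\frac1{|I|}\,dx\le4\int_0^1\frac{dx}{\varrho(x)} .
$$

The set $\{\varrho=r\}$ contributes at most $4e^4K$ to the last integral.

Now let $x$ lie in a component of $\{\varrho<r\}$. By the triangle inequality, a minimizer $y$ in the definition of $\varrho(x)$ satisfies $\varrho(y)=r(y)$. The endpoint of the component lying between $x$ and $y$ is then also a minimizer. So the component splits into at most two intervals, each with endpoints $y,z$ and with $\varrho(x)=r(y)+|x-y|$ on it. The integral of $1/\varrho$ over such an interval is

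$$
\log\frac{\varrho(z)}{r(y)}\le\log\frac{r(z)}{r(y)} .
$$

These contributions sum to at most $\operatorname{TV}(\log r)\le2K$. ∎

The next lemma is a standard oracle inequality in the manner of Barron and Cover (1991). Let $p_\pi$ be the average of $p$ over the cells of $\pi$.

**Lemma 4.** *For every continuous density $p$ and every dyadic partition $\pi$,*

$$
E_ph^2(\hat p_{\rm H},p)\le8\sum_{I\in\pi}|I|(\operatorname{osc}_I\sqrt p)^2+\frac{26|\pi|}n .
$$

*Proof.* A binary tree with $|\pi|$ leaves has a prefix code of length $2|\pi|-1$, so $\sum_\pi4^{-|\pi|}\le1$. Put

$$
Q_\pi=L(\hat p_\pi)-L(p_\pi)=n\,{\rm KL}(\hat p_\pi\|p_\pi)\ge nh^2(\hat p_\pi,p_\pi).
$$

By the chain rule, $Q_\pi$ is a sum of binomial log likelihood ratios, one for each bisection. Conditionally on the counts higher in the tree, each exceeds $x$ with probability at most $2e^{-x}$, by Chernoff's bound. Hence $Ee^{Q_\pi/2}\le(2\sqrt2)^{|\pi|}$. Also,

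$$
Ee^{(L(p_\pi)-L(p))/2}\le e^{-nh^2(p,p_\pi)/2}.
$$

Define

$$
\xi_1=\sup_\pi\Big\{\tfrac12\big[L(p_\pi)-L(p)+nh^2(p,p_\pi)\big]-2|\pi|\log2\Big\},\qquad
\xi_2=\sup_\pi\Big\{\tfrac12Q_\pi-\tfrac72|\pi|\log2\Big\}.
$$

Both satisfy $Ee^{\xi_i}\le1$, so $E\xi_i\le0$. Simultaneously for all $\pi$,

$$
\tfrac n2h^2(p,\hat p_\pi)\le nh^2(p,p_\pi)+Q_\pi\le L(p)-L(\hat p_\pi)+18|\pi|\log2+2\xi_1+4\xi_2 .
$$

Apply this to the selected partition. Since $18\log2<13$ and $L(\hat p_\pi)\ge L(p_\pi)$, comparison with any fixed $\pi$ gives

$$
E_ph^2(\hat p_{\rm H},p)\le2\,{\rm KL}(p\|p_\pi)+26|\pi|/n .
$$

Finally, on a cell $I$ with $y=\sup_Ip>0$,

$$
\int_Ip\log\frac p{p_\pi}\le\int_I\Big(p\log\frac py-p+y\Big)\le\int_I\frac{(p-y)^2}y\le4|I|(\operatorname{osc}_I\sqrt p)^2 .\qquad∎
$$

**Proof of Theorem 1.** *Upper bounds.* They are trivial if $\epsilon_n\ge1/2$. Otherwise put $\epsilon=2\epsilon_n$, so that $N_g(\epsilon)<n\epsilon^2$. By (1) and Lemmas 3 and 4, the histogram has risk at most $C(\epsilon_n^2+1/n)$. This gives $R_n\le C\epsilon_n^2$ when $n\epsilon^2>1$. When $n\epsilon^2\le1$, we have $N_g(\epsilon)=0$, and (2) gives the same conclusion.

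*Lower bound.* Put $\epsilon=\epsilon_n/2$ and $N=N_g(\epsilon)\ge n\epsilon^2$. Let $F=G$ if $\min G\le2$, and $F=2G/\min G$ otherwise. Then $\min F\le2\le\max F\le B$. Since $1/4\le y\psi'(y)\le1/2$ for $y\ge2$, the oscillations of $\psi(F)$ are at least half those of $\psi(G)$.

Choose $x_*$ with $F(x_*)=2$, and put $\eta=\epsilon/4$. Take $N$ nonoverlapping intervals on which $\psi(F)$ oscillates by at least $\epsilon/2$. If one contains $x_*$ in its interior, cut it there and keep the half with larger oscillation. Shrinking the intervals, we obtain $J_1,\dots,J_N$ such that the values $y_i<y_i'$ of $F$ at the endpoints of $J_i$ satisfy $\psi(y_i')-\psi(y_i)=\eta$.

Partition $[0,1]$ into $N$ cells of lengths

$$
\ell_i=\frac1{4N(1+\sqrt{y_i'})^2}
$$

and one remaining cell, in the same order as the $J_i$ and $x_*$. On the remaining cell use the value $2$. On cell $i$ use either the constant $(y_i+y_i')/2$, or the two endpoint values of $F$ on $J_i$, in order, on the two halves of the cell.

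Each of these $2^N$ functions is $F\circ\tau$ for a nondecreasing step function $\tau$. All have the same integral $Z\in[3/2,9/4]$, so after normalization they are limit points of $\mathcal O$.

We have $\sqrt{y_i'}-\sqrt{y_i}=(1+\sqrt{y_i'})(1-e^{-\eta})$. Changing the choice on cell $i$ therefore changes the density by a squared Hellinger distance $\Delta_i$ with

$$
\frac{(1-e^{-\eta})^2}{36N}\le\Delta_i\le\frac{\eta^2}{12N}\le\frac1{192n}.
$$

The two laws of the sample are within total variation distance $\sqrt{n\Delta_i}<1/2$. For any estimator, its losses on cell $i$ at the two densities sum to at least $\Delta_i/2$. Averaging over the $2^N$ densities, as in Assouad's lemma, and using Lemma 1, we get

$$
R_n\ge\tfrac18\sum_i\Delta_i\ge c\epsilon_n^2 .\qquad∎
$$

## Appendix B: Proof of Theorem 2

Let $H(u,\mathcal F)$ be the logarithm of the smallest number of brackets $[p^L,p^U]$, with $\|\sqrt{p^U}-\sqrt{p^L}\|_2\le u$, that cover $\mathcal F$.

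**Lemma 5.** *Let $0<\epsilon\le1$ and $K\ge1$. Let $\mathcal F$ be the set of continuous densities with $N(\psi(p),\epsilon)+1\le K$. Then $H(C\epsilon,\mathcal F)\le CK$.*

*Proof.* Given $p$, take $\pi$, $f$ and $d(I)$ from Lemma 3 and its proof. For $I\in\pi$ put

$$
\alpha_I=\big\lfloor\inf_I\log f/\epsilon\big\rfloor,\qquad\beta_I=\big\lceil\sup_I\log f/\epsilon\big\rceil .
$$

On $I$, the function $\sqrt p$ lies between $e^{\alpha_I\epsilon}-1\geq 0$ and $e^{\beta_I\epsilon}-1$. The width of this bracket is at most $e\operatorname{osc}_If+3\epsilon\inf_If$. Its $\mathbb L^2$ norm is thus at most $C\epsilon$.

It remains to count the brackets. There are at most $4^{CK}$ possible partitions. Since $\beta_I-\alpha_I\le d(I)+3$, the differences $\beta_I-\alpha_I$ sum to at most $CK$. By continuity, the ranges $[\alpha_I,\beta_I]$ of adjacent cells intersect. Hence the absolute increments of $\alpha_I$ also sum to at most $CK$. Because $\log f$ takes the value $\log2$, the first $\alpha_I$ is within $K+1$ of $(\log2)/\epsilon$.

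Given $\pi$, the bracket is therefore determined by an integer vector whose dimension and $\ell^1$ norm are at most $CK$. There are at most $e^{CK}$ such vectors. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to prove the bound with $\epsilon_n^2$ in place of $R_n$. We may assume $\epsilon=2\epsilon_n<1$, so that $N_g(\epsilon)<n\epsilon^2$. By (2),

$$
R_n^{\rm ML}\le64\,\epsilon^2(1+n\epsilon^2)^2.\tag{4}
$$

This settles the case $n\epsilon^2\le1$. For $n\epsilon^2>1$, it remains to show

$$
R_n^{\rm ML}\le C\big(\epsilon^2+\epsilon\sqrt{m/n}\big).\tag{5}
$$

Theorem 1 of Wong and Shen (1995) provides universal constants $c_1,\dots,c_4$ with the following property. If a class of densities $\mathcal F$ satisfies

$$
\int_{\delta^2/2^8}^{\sqrt2\delta}H^{1/2}(u/c_3,\mathcal F)\,du\le c_4\sqrt n\,\delta^2,\tag{6}
$$

then, for a sample from $p$,

$$
P^*\Big(\sup_{q\in\mathcal F,\ h(q,p)\ge\delta}\{L(q)-L(p)\}\ge-c_1n\delta^2\Big)\le4e^{-c_2n\delta^2}.
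$$

By (1) and Lemma 5, there is $C_0\ge2$ such that $H(u/c_3,\mathcal O)\le C\{1+N_g(u/C_0)\}$ for $u\le2$. Parts (2) and (3) of Lemma 2 give

$$
H(u/c_3,\mathcal O)\le C+C\begin{cases}n\epsilon^3/u,&u\ge C_0\epsilon,\\(n\epsilon^2+M)\,\epsilon/u,&u<C_0\epsilon.\end{cases}
$$

For $\delta\le\sqrt2$, the integral in (6) is therefore at most

$$
C\Big\{\delta+\sqrt{n\epsilon^3\delta}+\epsilon\sqrt{n\epsilon^2+M}\Big\}.
$$

The last term can be omitted when $\delta^2\ge2^8C_0\epsilon$, because the range of integration then excludes $u<C_0\epsilon$.

Use the full bound when $M<n$, and the shorter one when $M\ge n$. In both cases, (6) holds and $c_1n\delta^2\ge1$ whenever $C(\epsilon^2+\epsilon\sqrt{m/n})\le\delta^2\le2$, with $C$ large enough. For these $\delta$,

$$
P\big(h(\hat p_{\rm ML},p)\ge\delta\big)\le4e^{-c_2n\delta^2}.
$$

Integrating this tail proves (5). The smaller of the bounds (4) and (5) is at most $C\epsilon^2\Phi_m(n\epsilon^2)$. ∎

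## Appendix C: Proof of Theorem 3

For a sample from a law $P$, write $\nu(w)=\sum_i\{w(X_i)-Ew(X_i)\}$ and $\|w\|_P^2=Ew(X_1)^2$. Suprema are understood in outer expectation.

**Lemma 6.** *Let $0<\delta\le A\le V$. Let $\mathcal W$ be the set of functions with $\|w\|_P\le\delta$, $\|w\|_\infty\le A$ and $\operatorname{TV}(w)\le V$. Then*

$$
E\sup_{w\in\mathcal W}|\nu(w)|\le C\big(\sqrt{nV\delta}+AV/\delta\big).
$$

*Proof.* Monotone functions with values in $[0,1]$ have $\mathbb L^2(P)$ bracketing entropy at most $C/r$ at radius $r$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). By the Jordan decomposition, $\mathcal W$ has bracketing entropy at most $CV/r$. Its entropy integral up to $\delta$ is thus $J\le C\sqrt{V\delta}$. Lemma 3.4.2 of the same book bounds the expectation by $C(\sqrt n\,J+AJ^2/\delta^2)$. ∎

**Proof of Theorem 3.** Put $a=\sqrt{t/n}$. We will choose universal constants in this order: $\theta\le1/16$, then a small $\kappa$, then a large $C_1$.

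*Step 0: the case $\min(m,t^5)\le C_1t$.* Here $\Phi_m(t)\le1+\sqrt{C_1}$. Since $R_n^{\rm ML}\ge R_n$, we only need a unimodal template with $\epsilon_n\asymp a$.

Let $G$ be a symmetric tent with maximum $B$. Give it boundary value $2$ if $t<n^{1/3}$, and $0$ otherwise. Choose $B$ so that $\psi(G)$ has oscillation $ta$. In the second case $ta\ge1$, so $B\ge2$ in both cases. Then $N_g(a)\ge2\lfloor t\rfloor\ge na^2$ and $N_g(\epsilon)\le2ta/\epsilon$. Hence $a\le\epsilon_n\le2^{1/3}a$.

*Step 1: parameters.* From now on assume $\min(m,t^5)>C_1t$. Use the template (3) with $B=2$ and

$$
k=\lfloor\kappa\min(m,t^5)\rfloor,\qquad S=a\sqrt{nk}=\sqrt{tk},\qquad nb^2=\theta S,\qquad\sigma=\min(1,na^3).
$$

Note that $b^2/a^2=\theta\sqrt{k/t}$. For $C_1$ large enough,

$$
t\le k\le\kappa n,\qquad2k+1\le M,\qquad a\le\kappa b,\qquad b\le\tfrac14,\qquad S\ge\kappa^{-2},\qquad b^2/a^2\asymp\Phi_m(t).
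$$

Since $k\le t^5$, we have $b\le ta=na^3$, and so $b\le\sigma$. If $t\ge n^{1/3}$, then $\sigma=1$ and the template vanishes exactly at the endpoints.

*Step 2: the minimax risk.* Let $T$ be the interval from the first point where $g=1$ to the point where $g=1$ on the final ascent. Let $g_1=1$ on $T$ and $g_1=g$ elsewhere. Then $g_1$ is unimodal, $|g-g_1|\le a1_T$, and $\operatorname{TV}(\sqrt{g_1})\le4\sigma$.

It follows that $\psi(G)$ is uniformly within $Ca$ of a function of variation at most $C\sigma$. For $\epsilon\ge4Ca$ we get $N_g(\epsilon)\le2Cna^3/\epsilon$, so $\epsilon_n$ is at most a constant times $a$. In the other direction, the teeth give $N_g(ca)\ge2k\ge na^2$, so $\epsilon_n\ge ca$. By Theorem 1, $R_n\asymp a^2=t/n$.

The density $p_0(x)=1+b(2x-1)$ is a limit point. Indeed, let $\tau$ follow the first ascent from height $1-b$ to height $1$, jump across $T$, and follow the final ascent to height $1+b$. By Lemma 1, it suffices to show that the risk at $p_0$ is at least $cb^2$. From here on the sample is drawn from $p_0$, with law $P$.

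*Step 3: a nearly flat density has high likelihood.* Divide $[0,1]$ into $k$ equal cells. Let $\chi_j$ equal $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. Put $D_j=\sum_i\chi_j(X_i)$, choose $s_j\in\{-1,1\}$ with $s_jD_j=|D_j|$, and define

$$
q=1+a\sum_{j=1}^ks_j\chi_j .
$$

Each of the $2k$ successive values of $q$ can be taken from a separate tooth, so $q$ is a limit point. The possible discontinuities form a fixed finite set. Lemma 1 therefore gives $\sup_{\mathcal O}L\ge L(q)$ almost surely.

Using $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$, we have

$$
L(q)-L(p_0)\ge W:=a\sum_j|D_j|-t-\sum_i\{p_0(X_i)-1\}.
$$

The variable $Y=D_j-ED_j$ has $EY^2\asymp n/k$ and, since $k\le n$, $EY^4\le C(n/k)^2$. Hölder's inequality gives

$$
E|D_j|\ge\tfrac12E|Y|\ge\frac{(EY^2)^{3/2}}{2(EY^4)^{1/2}}\ge c_0\sqrt{n/k},
$$

where $c_0$ does not depend on $\theta$, $\kappa$ or $C_1$. Fix $\theta=\min(c_0,1/16)$. Since $t\le\kappa^2nb^2$, for small $\kappa$,

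$$
EW\ge c_0S-t-nb^2/3\ge c_0S/2 .
$$

Changing one observation changes $W$ by at most $2a+2b\le4b$. By the Efron–Stein inequality, the variance of $W$ is at most $4nb^2\le S$. Chebyshev's inequality now gives

$$
P\Big(\sup_{\mathcal O}L-L(p_0)\le c_0S/4\Big)\le\frac{16}{c_0^2S}\le\frac{16\kappa^2}{c_0^2}.\tag{7}
$$

*Step 4: densities near $p_0$ have lower likelihood.* Let $\mathcal A=\{p\in\mathcal O:h(p,p_0)\le\kappa b\}$. Constants in this step do not depend on $\kappa$.

Take $p=(g,\gamma)\in\mathcal A$. The bound $B=2$ gives $Z=\int g\circ\gamma\in[1/2,5/4]$. On the interval $I=\gamma^{-1}(T)$ we have $|p-1/Z|\le2a$. Also $\|p-p_0\|_2\le3h(p,p_0)\le3\kappa b$. The $\mathbb L^2(I)$ distance from $p_0$ to the constants is $b|I|^{3/2}/\sqrt3$. Hence

$$
b|I|^{3/2}/\sqrt3\le3\kappa b+2a\le5\kappa b,\qquad\text{so}\qquad|I|\le5\kappa^{2/3}.
$$

Write $\sqrt{p/p_0}-1=u+v$, where

$$
u=\sqrt{\frac{g_1\circ\gamma}{Zp_0}}-1,\qquad v=\frac{\sqrt{g\circ\gamma}-\sqrt{g_1\circ\gamma}}{\sqrt{Zp_0}} .
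$$

The function $v$ is supported on $I$, and

$$
\|v\|_\infty\le Ca,\qquad\operatorname{TV}(v)\le Cak,\qquad\|v\|_P\le Ca\kappa^{1/3}.
$$

For $u$ we have

$$
\|u\|_P\le h(p,p_0)+\|v\|_P\le Cb,\qquad\operatorname{TV}(u)\le C\sigma,\qquad\|u\|_\infty\le\|u\|_P+\operatorname{TV}(u)\le C\sigma .
$$

Since $\log x\le2(\sqrt x-1)$ and $E(u+v)(X_1)\le0$,

$$
L(p)-L(p_0)\le2\nu(u)+2\nu(v).
$$

Applying Lemma 6 to each term gives

$$
E\sup_{p\in\mathcal A}\{L(p)-L(p_0)\}_+\le C\Big\{\sqrt{n\sigma b}+\sigma^2/b+\kappa^{1/6}S+ak\kappa^{-1/3}\Big\}.
$$

We use $\sigma\le\min(1,na^3)$, $a\le\kappa b$ and $k\le\kappa n$ to bound the terms:

$$
\sqrt{n\sigma b}\le nb^2(a/b)^{3/2}\le\kappa^{3/2}S,\qquad
\sigma^2/b\le nb^2(a/b)^3\le\kappa^3S,\qquad
ak\kappa^{-1/3}\le\kappa^{1/6}S .
$$

By Markov's inequality,

$$
P\Big(\sup_{\mathcal A}L-L(p_0)\ge c_0S/8\Big)\le C\kappa^{1/6}.\tag{8}
$$

*Step 5: conclusion.* Fix $\kappa$ so small that the bounds in (7) and (8) sum to at most $1/2$, and that $c_0\kappa^{-2}/8>1$. With probability at least $1/2$, we then have $\sup_{\mathcal O}L>\sup_{\mathcal A}L+1$. On this event $\hat p_{\rm ML}\notin\mathcal A$. Therefore

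$$
R_n^{\rm ML}\ge E_{p_0}h^2(\hat p_{\rm ML},p_0)\ge\tfrac12\kappa^2b^2\ge c\,\Phi_m(t)\,R_n .\qquad∎
$$
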